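# The number of loci needed to detect gene flow after a recent population split

Claude

*Autonomous unpublished manuscript*

**Abstract**

Isolation-with-migration models are widely used to decide whether two populations exchanged genes after they separated. We determine how much sequence data this decision requires when the separation is recent. Suppose that independent, non-recombining loci are sequenced in $n$ genomes from each population, under infinite-sites mutation, with coalescent and mutation rates in a fixed compact subset of $(0,\infty)$. Let $\tau$ be the divergence time and $m$ the total migration rate. If $\tau$ and $m\tau$ are below a small constant and $n\le 1/\tau$, then order $1/(m^2n^4\tau^6)$ loci are necessary and sufficient. The lower bound applies to every procedure, including full likelihood on phased haplotypes. It comes from an explicit model with no migration and a slightly more recent split. The upper bound uses two linear invariants of the folded joint frequency spectrum or, when $n\le3$, the moments of pairwise differences.

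## 1 Introduction

Whether two related populations have continued to exchange genes is a basic question in the study of divergence and speciation. It is commonly answered by fitting the isolation-with-migration (IwM) model to multilocus sequence data and testing whether the migration rates are zero (Nielsen and Wakeley, 2001; Costa and Wilkinson-Herbots, 2016). We ask how many loci any such test needs.

The difficulty of separating migration from shared ancestry has long been recognized (Takahata and Slatkin, 1990). Wakeley (1996) proposed a test based on the variance of pairwise differences. Cruickshank and Hahn (2014) reported frequent false positives when the split is recent and loci are few. Hey, Chung, and Sethuraman (2015) found that in this setting a recent split with little migration, and an older split with much migration, can both fit the data well. These last two studies rely on simulation, and do not say how much data would resolve the ambiguity.

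Information-theoretic limits are better understood for other coalescent problems. They are known for the size history of one population (Kim et al., 2015; Terhorst and Song, 2015; Johndrow and Palacios, 2019) and for short branches of a species tree without gene flow (Mossel and Roch, 2017). The work closest to ours is that of Legried and Terhorst (2022). For the two-island model, they analyzed moment estimators based on coalescent times and on pairwise mutation counts. For the IwM model, they compared divergence times $\tau$ and $(1+\delta)\tau$. Their Theorem 15 bounds the squared total variation distance between $L$ trees on $n$ individuals by $14L(n-1)\delta$ for small $\delta$.

That theorem assumes that trees are observed exactly and that all other parameters are known. Its message is that information accumulates in proportion to $Ln$. In applications, trees are seen only through mutations, and a change in one parameter can be offset by changes in the others.

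In this paper we find how much stronger the lower bound becomes once both effects are included. We assume no recombination within loci, coalescent and mutation rates of order one, small $\tau$ and $m\tau$, and $n\le1/\tau$ genomes per population. Under these assumptions, the squared Hellinger distance per locus from an IwM model to the nearest isolation model with rates of order one is, up to constant factors,
$$m^2\,n^4\,\tau^6 .$$
Thus the effective sample size is $Ln^4$. For fixed $m$, one genome per population requires order $\tau^{-6}$ loci, while $1/\tau$ genomes require order $\tau^{-2}$. The same construction gives two divergence times in the ratio $1+\delta$ for which the squared total variation distance is $O(L\delta^2(n\tau)^4)$. We know of no earlier sharp rate for this problem, even for $n=1$.

Sections 2 and 3 fix notation and define the model. Section 4 gives tail bounds for rare haplotypes, which are what allow us to obtain the correct power of $n$. Section 5 constructs the tests, Section 6 proves the lower bound, and Section 7 discusses the scope of the results. Technical proofs are in the Appendix.

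## 2 Notation

Fix $B\ge1$. Constants denoted by $C$, or implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $B$ unless stated otherwise. The islands are indexed by $\alpha\in\{1,2\}$, and $\alpha'$ is the other island. For a random variable $Z$, we write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. The Bernstein polynomials are $b_{i,p}(x)=\binom pi x^i(1-x)^{p-i}$, taken to be zero unless $0\le i\le p$.

For laws on a countable set, $d_H^2(P,Q)=\frac12\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. Given $L$ independent observations from $P$ or from $Q$, with equal prior probabilities, the Bayes error rate is $(1-\Upsilon)/2$, where
$$\Upsilon^2=d_{TV}^2(P^{\otimes L},Q^{\otimes L})\le 2L\,d_H^2(P,Q).\tag{1}$$

## 3 The model

Time runs backward from the present. Until time $\tau$, each pair of lineages on island $\alpha$ coalesces at rate $c_\alpha$, and each lineage on island $\alpha'$ moves to island $\alpha$ at rate $m_\alpha\ge0$. After time $\tau$, every pair coalesces at rate $c_0$. Each lineage mutates at rate $\theta/2$, always at a new site. We put
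$$m=m_1+m_2,\qquad c_+=c_1+c_2,\qquad \vartheta=\theta/c_0 .$$

**Definition 1.** A model is *$B$-regular*, or simply *regular*, if $c_0,c_1,c_2,\theta\in[1/B,B]$ and $0\le\tau\le B$. It is an *isolation model* if $m=0$.

The data $Y$ at a locus record, for each nonempty proper subset of the sample, the number of mutations carried by exactly that subset. This amounts to observing phased haplotypes with known ancestral alleles. We write $P_n$ for the law of $Y$ when $n$ genomes are sampled from each island. Different loci are independent.

Isolation models also have a standard forward description (Ethier and Griffiths, 1987; Ethier and Kurtz, 1993). A haplotype is a sequence of mutation labels, and a mutation prefixes an independent uniform label. The populations are random probability measures $X=(X_1,X_2)$ on haplotypes. At the split, both equal the same draw from the stationary Fleming–Viot process with resampling rate $c_0$. They then evolve independently for time $\tau$, with resampling rates $c_1$ and $c_2$. Independent draws from $X_1$ and $X_2$ produce data with the coalescent law above.

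It will be convenient to randomize the sampling design. A *randomly labeled sample* consists of $N\ge4$ independent labels $\ell_i\in\{1,2\}$ with a common law $\rho$, where $\rho(1),\rho(2)\ge1/4$, and a haplotype $x_i$ drawn from island $\ell_i$ for each $i$. For such samples, $Y$ includes the labels.

## 4 Tail bounds

We first bound the probability that several sampled haplotypes are all rare.

**Lemma 2.** *Suppose that up to time $t_*$ each pair of lineages merges, and each lineage mutates, at a possibly history-dependent rate of at most $K$. After $t_*$, let these rates be $c_0$ and $\theta/2$, with $c_0,\theta\in[1/B,B]$. Let $S$ and $S'$ be disjoint sets of $q$ and $k\ge1$ samples, with $t_*\le K/k$. The probability that $S$ and $S'$ share no haplotype is at most $Ck^{-q}$, where $C$ depends on $B,K,q$.*

*Proof.* Call a lineage $S$-intact if a mutation-free path joins it to a sample in $S$. The number of $S$-intact lineages decreases in unit steps, at rate at most $Kj^2$ when it equals $j$. The same holds for $S'$. Let $q_*$ and $k_*$ be the two numbers at time $t_*$. Then
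$$\mathbb P(q_*\le q-j)\le(Kq^2t_*)^j\le Ck^{-j}.$$
For $\eta\le1/2$, the event $k_*<\eta k$ requires at least $\eta k-1$ steps, each taken at rate at most $K(2\eta k)^2$. Compare with a Poisson variable of mean $4K^2\eta^2k$. For a small fixed $\eta$, this gives $\mathbb P(k_*<\eta k)\le Ce^{-k/C}$.

If $S$ and $S'$ share no haplotype, then the two sets of intact lineages at time $t_*$ are disjoint and share no haplotype. By the urn of Hoppe (1984), this has conditional probability at most $\prod_{i=0}^{q_*-1}(\vartheta+i)/(\vartheta+k_*+i)$. On the event $k_*\ge\eta k$, the product is at most $Ck^{-q_*}$. Summing over $q_*$ proves the claim. □

For the rest of this section, $\mathbb P$ refers to a randomly labeled sample from a regular isolation model with $N\tau\le4$. Let $k_\alpha(i)$ be the number of $j\ne i$ with $\ell_j=\alpha$ and $x_j=x_i$. Define
$$\phi_i=2^{-k_1(i)}+2^{-k_2(i)},\qquad \underline X(a)=\min_\alpha X_\alpha(\{a\}),\qquad R(u)=(X_1+X_2)\{a:\underline X(a)<u\}.$$

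**Corollary 3.** *For each fixed integer $q\ge1$ and all $u\ge1/N$, we have $\|R(u)\|_q\lesssim u$. Moreover, $\|\sum_i\phi_i\|_4\lesssim1$.*

*Proof.* For the first claim we may assume $u\le1/(2q)$. Draw $q$ samples from island $\alpha$ and $\lfloor1/u\rfloor$ from island $\gamma$. Suppose that the first $q$ haplotypes all have $X_\gamma$-mass below $u$. Then the second sample misses them with conditional probability at least $(1-qu)^{1/u}\ge4^{-q}$. Lemma 2 therefore gives
$$\mathbb E\big[X_\alpha\{a:X_\gamma(\{a\})<u\}^q\big]\lesssim u^q .$$
The first claim follows by summing over $\alpha$ and $\gamma$.

For the second, fix a set $S$ of $q\le4$ samples. Form $S'$ by keeping each sample outside $S$ that has label $\alpha$ with probability $1/2$. Given $Y$, the probability that $S$ and $S'$ share no haplotype is at least $\prod_{i\in S}2^{-k_\alpha(i)}$. By Lemma 2, this product has mean $\lesssim\mathbb E(1+|S'|)^{-q}\lesssim N^{-q}$. Now expand the fourth power of $\sum_i2^{-k_\alpha(i)}$. □

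We also need to know how the data change when a few samples are forced to be close relatives.

**Definition 4.** Take a binary forest with $r\le3$ ordered leaves, $b$ trees, and $e\in\{0,1\}$ mutations. A mutation may lie just above a root. Assign an island to each tree. Draw the haplotype at the top of each tree independently from its island, and pass it down to the leaves. The resulting law $K=K(X)$ of the $r$ leaf haplotypes is a *forest kernel*.

Fix a forest kernel and labels $\beta_1,\dots,\beta_r$. For a tuple $I$ of $r$ distinct samples, let $\mathbb P^I$ be the following modification of $\mathbb P$. Given $X$, the samples in $I$ receive these labels and haplotypes drawn from $K(X)$. The other samples are drawn independently as before. Under $\mathbb P$, let $\mathcal C_I$ be the event that, for each tree of the forest, the samples assigned to its leaves form a clade of the genealogy.

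**Lemma 5.** *There is a function $\omega_I(Y)\in(0,1]$ such that, for every $f\ge0$,*
$$\mathbb E^I[\omega_If(Y)]\lesssim N^{r-b+e}\,\mathbb E[f(Y)\mathbf 1_{\mathcal C_I}],\qquad \mathbb E^I\omega_I^{-4}\lesssim1.\tag{2}$$
*If $e=0$ and $i\in I$, then also $\mathbb E^I[\phi_i\omega_I^{-4}]\lesssim1/N$.*

The proof is given in the Appendix.

## 5 Upper bounds

Our tests use quantities that vanish under every isolation model, so no nuisance parameter has to be estimated.

### 5.1 Two linear invariants

Let $n\ge4$. Say that a mutation has pattern $(i,j)$ if it is carried by $i$ samples from island 1 and $j$ from island 2. Let $\xi_{ij}$ be the number of mutations with pattern $(i,j)$ plus the number with pattern $(n-i,n-j)$. These counts require neither phasing nor an outgroup. Define
$$W_-=\xi_{21}-\xi_{12},$$
$$W_+=\xi_{11}-\frac{n-3}{n-1}\Big(\xi_{12}+\xi_{21}-\frac32(\xi_{13}+\xi_{31})\Big)-\frac{2(n-2)}{n-1}\,\xi_{22}.$$

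The spectrum of shared polymorphisms under isolation was studied by Wakeley and Hey (1997) and Chen et al. (2007). The following identities come from its diffusion representation and the classical symmetry of the drift operator (Kimura, 1955).

**Proposition 6.** *Under every isolation model, $\mathbb EW_-=\mathbb EW_+=0$.*

*Proof.* Let $G=\frac12x(1-x)\,\mathrm d^2/\mathrm dx^2$. On polynomials vanishing at $0$ and $1$, integration by parts shows that $G$ is symmetric for $(f,g)=\int_0^1fg\,\mathrm dx/(x(1-x))$.

If $1\le i,j\le n-1$, every mutation counted by $\xi_{ij}$ occurs on both islands, so it is older than the split. Ancestral derived frequencies have intensity $\vartheta\,\mathrm dx/x$. Adding the two patterns gives
$$\mathbb E\xi_{ij}=\vartheta\,(e^{c_1\tau G}b_{i,n},e^{c_2\tau G}b_{j,n})=\vartheta\,(b_{i,n},e^{c_+\tau G}b_{j,n}).$$
This is symmetric in $i$ and $j$, so $\mathbb EW_-=0$. Next,
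$$2Gb_{i,n}=(i-1)(n-i+1)b_{i-1,n}-2i(n-i)b_{i,n}+(i+1)(n-i-1)b_{i+1,n}.\tag{3}$$
Substituting (3) into $(Gb_{1,n},e^{c_+\tau G}b_{2,n})=(b_{1,n},e^{c_+\tau G}Gb_{2,n})$ yields
$$\mathbb E\big[(n-1)\xi_{11}-2(n-3)\xi_{12}+3(n-3)\xi_{13}-2(n-2)\xi_{22}\big]=0.$$
Symmetrizing gives $\mathbb EW_+=0$. □

### 5.2 The effect of migration

**Proposition 7.** *Let $\kappa=\sum_\alpha m_\alpha c_\alpha(c_0-c_\alpha)$. For a regular model with $n\ge4$ and $(n+m)\tau$ sufficiently small,*
$$\mathbb EW_+=\frac{\vartheta n^2\tau^3}{12}\Big(\frac{c_+^2m}{2}+\kappa\Big)+O\big(mn^2\tau^4(n+m)\big),$$
$$\mathbb EW_-=\frac{\vartheta n^2\tau^3}{8}\,\frac{(n-1)(n-3)}{(2n-3)(2n-5)}\,c_+^2(m_1-m_2)+O\big(mn^2\tau^4(n+m)\big).$$
*In particular, there is $\varepsilon_0\in(0,1)$, depending only on $B$, such that $|\mathbb EW_+|+|\mathbb EW_-|\gtrsim mn^2\tau^3$ whenever $(n+m)\tau\le2\varepsilon_0$.*

To prove this, we expand the spectrum in powers of $\tau$. Let $\psi_\tau(p,q)$ be the expected number of segregating sites among $p$ samples from island 1 and $q$ from island 2. Write $\sigma=p+q$, and let $\nabla_p,\nabla_q$ be backward differences. By inclusion–exclusion, $\mathbb E\xi_{ij}=\lambda_{ij}(\psi_\tau)$, where
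$$\lambda_{ij}(f)=(-1)^{i+j+1}\binom ni\binom nj\nabla_p^i\nabla_q^jf(n,n).$$
Let $\lambda_\pm$ be the combinations of the $\lambda_{ij}$ that correspond to $W_\pm$.

The numbers of lineages on the two islands have generator $\mathbf D+\mathbf M$, where
$$\mathbf Df=-c_1\tbinom p2\nabla_pf-c_2\tbinom q2\nabla_qf,$$
$$\mathbf Mf=m_2p\,[f(p-1,q+1)-f(p,q)]+m_1q\,[f(p+1,q-1)-f(p,q)].$$
We have $\psi_0=\vartheta\sum_{k=1}^{\sigma-1}1/k$ and $\mathbf M\psi_0=0$. Dynkin's formula therefore gives
$$\psi_\tau=\psi_0+\sum_{r\ge0}\frac{\tau^{r+1}}{(r+1)!}(\mathbf D+\mathbf M)^rh,\qquad h=\frac\theta2\sigma\mathbf 1_{\{\sigma\ge2\}}+\mathbf D\psi_0.\tag{4}$$
The next estimate is proved in the Appendix.

**Lemma 8.** *Let $\mathbf P$ be a product of $r_1$ factors $\mathbf D$ and $r_2$ factors $\mathbf M$, in any order. For a regular model and $n\ge4$,*
$$|\lambda_\pm(\mathbf Ph)|\le(r_1+r_2+5)!\,(Cn)^{r_1+1}(Cm)^{r_2}.$$

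*Proof of Proposition 7.* The functionals $\lambda_\pm$ use only points with $\sigma\ge4$. They annihilate functions of $p$ alone and functions of $q$ alone. Write $f\equiv g$ if both functionals annihilate $f-g$, and put
$$w=\frac{pq}{\sigma-1},\qquad v=\frac{p(p-1)q(q-1)}{(\sigma-1)(\sigma-2)},\qquad z=\frac{pq(p-q)(\sigma-3)}{(\sigma-1)(\sigma-2)}.$$
Direct calculation gives, for $\sigma\ge2$,
$$h=\tfrac\vartheta2\big[(c_0-c_1)p+(c_0-c_2)q+c_+w\big],\qquad \mathbf Mw=m_2p+m_1q-2mw,$$
and, for $\sigma\ge3$,
$$\mathbf Dw=-\tfrac12c_+v,\qquad \mathbf Mv=m(pq-2w-4v)+(m_2-m_1)z.$$

Proposition 6 holds for every $\tau$, so $\psi_0\equiv0$ and $\mathbf D^rh\equiv0$ for all $r\ge0$. The cases $r=0,1$ show that $w\equiv v\equiv0$. Since $\mathbf M$ preserves the span of $p,q,w$, we also have $\mathbf M^rh\equiv0$ and $\mathbf{DM}h\equiv0$.

Thus the only term of (4) with $r\le2$ that contributes is $\tau^3\mathbf{MD}h/6$. Using $\mathbf M\binom p2\equiv m_1pq$ and $\mathbf M\binom q2\equiv m_2pq$, we obtain
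$$\mathbf{MD}h\equiv-\frac\vartheta2\Big[\Big(\kappa+\frac{c_+^2m}2\Big)pq+\frac{c_+^2}2(m_2-m_1)z\Big].$$
By symmetry, $\lambda_+(z)=\lambda_-(pq)=0$. Also $\lambda_+(pq)=-n^2$, and
$$\lambda_-(z)=n^2(n-1)\big[z(n,n-1)-z(n,n-2)+z(n-1,n-2)\big]=\frac{3n^2(n-1)(n-3)}{(2n-3)(2n-5)}.$$
These give the main terms.

For $r\ge3$, only products containing both $\mathbf D$ and $\mathbf M$ contribute. By Lemma 8, their total is at most
$$Cmn^2\tau^3\sum_{r\ge3}(r+5)^4\big(C(n+m)\tau\big)^{r-2}\lesssim mn^2\tau^4(n+m).$$

Finally, the two main terms cannot both be small, because
$$\Big(\frac{c_+^2m}2+\kappa\Big)+\frac{c_+^2}2|m_1-m_2|\ge(c_+^2-c_1^2-c_2^2)\max_\alpha m_\alpha\ge c_1c_2m.\qquad\square$$

### 5.3 Pairwise differences

For small samples we use one genome from each island, in the spirit of Wakeley (1996). Let $T$ be their coalescent time, and let $\kappa_2,\kappa_3$ be the second and third cumulants of $\theta T$. The moments of $\theta T$ are the factorial moments of the number of pairwise differences. Hence $\Psi=4\kappa_2^3-\kappa_3^2$ is a polynomial in the first three moments of that number.

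**Proposition 9.** *Under every isolation model, $\Psi=0$. Under a regular model with $\tau+m\tau$ sufficiently small, $\Psi\asymp m\tau^3$.*

*Proof.* Under isolation, $T-\tau$ is exponential, which gives the first claim. In general, the density of $T$ on $[0,\tau]$ is $f(t)=\mu t(1+O(\tau+m\tau))$, where $\mu=m_1c_1+m_2c_2$. Moreover,
$$(1+s/c_0)e^{s\tau}\,\mathbb Ee^{-sT}=1+\int_0^\tau f(t)\big[(1+s/c_0)e^{s(\tau-t)}-1\big]\,\mathrm dt.$$
The coefficients of $s$, $s^2$ and $s^3$ on the right are, respectively,
$$O(m\tau^2),\qquad \frac{\mu\tau^3}{6c_0}\big(1+O(\tau+m\tau)\big),\qquad O(m\tau^4).$$
Taking logarithms,
$$\frac{\kappa_2}{\theta^2}=\frac1{c_0^2}+\frac{\mu\tau^3}{3c_0}\big(1+O(\tau+m\tau)\big),\qquad\frac{\kappa_3}{\theta^3}=\frac2{c_0^3}+O(m\tau^4).$$
Therefore $\Psi=4\theta^6c_0^{-5}\mu\tau^3(1+O(\tau+m\tau))$. □

### 5.4 Error analysis

**Theorem 10.** *There is $\varepsilon>0$, depending only on $B$, with the following property. Let $0<\tau\le\varepsilon$, $1\le n\le1/\tau$ and $\eta\in(0,1)$. There is a test on $L$ loci, depending only on $B,\eta,n,\tau,L$, such that:*

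1. *it rejects with probability at most $\eta$ under every regular isolation model, whatever its divergence time;*
2. *it rejects with probability at least $1-\eta$ under every regular model with divergence time $\tau$, $m\tau\le\varepsilon$ and $Lm^2n^4\tau^6\ge K$.*

*Here $K$ depends only on $B$ and $\eta$.*

*Proof.* Suppose first that $n\ge4$, and take $\varepsilon\le\varepsilon_0/4$. Discard samples so that $\min(n,\lfloor\varepsilon_0/\tau\rfloor)$ remain on each island. This changes $n$ by at most a constant factor, and Proposition 7 now applies.

We check that $W_\pm$ have bounded second moments under both hypotheses. There are three kinds of counted mutation.

- Mutations younger than the split. Under isolation none is counted. Under the alternative their number is dominated by a Poisson variable of mean $\theta n\tau$.
- Older mutations carried by at most four samples. These are carried by at most four of the lineages that reach the ancestral population. The first four entries of the frequency spectrum of Kingman's coalescent have second moments bounded uniformly in the sample size (Fu, 1995).
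- Older mutations carried by at least $2n-4\ge n$ samples. At any time at most two lineages have this many descendants, and the height of Kingman's coalescent has bounded second moment.

Let $\overline W_\pm$ be the averages over loci. Reject when $|\overline W_+|+|\overline W_-|>K_1/\sqrt L$, with $K_1$ large in terms of $B$ and $\eta$. Chebyshev's inequality and Propositions 6 and 7 give both claims.

If $n\le3$, estimate $\Psi$ by substituting empirical moments, and reject when $|\hat\Psi|>K_1/\sqrt L$. The time $T$ is dominated by $B$ plus an exponential variable of rate $c_0$, so the number of differences has bounded sixth moment. Polynomials are Lipschitz on bounded sets. The claims now follow from Chebyshev's inequality and Proposition 9. □

## 6 Lower bounds

### 6.1 The matched isolation model

Given an IwM model, solve the linear system
$$t'=1-\frac{m_1d_1+m_2d_2}{c_0},\qquad d_\alpha'=c_\alpha-m_1d_1-m_2d_2-2m_{\alpha'}d_\alpha,\tag{5}$$
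with $t(0)=d_1(0)=d_2(0)=0$. Put $\tilde c_\alpha(s)=d_\alpha(s)/t(s)$, with $\tilde c_\alpha(0)=c_\alpha$. For small $ms$, the power series solution gives
$$t(s)=s-\frac{m_1c_1+m_2c_2}{2c_0}s^2\big(1+O(ms)\big),\qquad\tilde c_\alpha(s)=c_\alpha+O(ms),\qquad\tilde c_\alpha'(s)=O(m).\tag{6}$$
The *matched isolation model* has the same $c_0$ and $\theta$, coalescent rates $\tilde c_\alpha(\tau)$ on the islands, and divergence time $t(\tau)$. It does not depend on $n$. Write $\tilde P_n$ for its law.

**Theorem 11.** *There is $\varepsilon>0$, depending only on $B$, such that the following holds for every regular model with $m\tau\le\varepsilon$ and every $n$ with $n\tau\le1$. The matched isolation model is $2B$-regular, and*
$$d_H^2(P_n,\tilde P_n)\le Cm^2n^4\tau^6.$$
*Consequently, any classifier that uses $L$ loci to distinguish the two models has error rate at least $(1-\Upsilon)/2$, where $\Upsilon^2\le2CLm^2n^4\tau^6$.*

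Together with Theorem 10, this determines the distance to the whole null hypothesis.

**Corollary 12.** *For a regular model with $\tau$ and $m\tau$ sufficiently small and $n\tau\le1$,*
$$\inf_Qd_H^2(P_n,Q_n)\asymp m^2n^4\tau^6,$$
*where the infimum is over $2B$-regular isolation models.*

*Proof.* The upper bound is Theorem 11. For the lower bound, assume $m\tau>0$ and note that $m^2n^4\tau^6\le1$. Apply Theorem 10 with $2B$ in place of $B$, $\eta=1/4$ and $L=\lceil K/(m^2n^4\tau^6)\rceil$. It shows that $\Upsilon\ge1/2$ for every $Q$. Now use (1). □

It also gives a counterpart of Theorem 15 of Legried and Terhorst (2022) for sequence data with unknown rates.

**Corollary 13.** *Let $c_0,c_1,c_2,\theta\in[1/B,B]$ and $0<\tau\le1/n$, and let $\delta>0$ be sufficiently small in terms of $B$. There is an IwM model with these parameters, and a $2B$-regular isolation model with the same $c_0,\theta$ and divergence time $\tau/(1+\delta)$, for which*
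$$\Upsilon^2\lesssim L\delta^2(n\tau)^4.$$

*Proof.* Take $m_1=m_2=m/2$. By (6), $\tau/t(\tau)-1$ is continuous in $m$ and is of order $m\tau$. Choose $m\asymp\delta/\tau$ so that it equals $\delta$, and apply Theorem 11. □

To prove Theorem 11, we show that migration, drift and a shift of the split all act on the data through the same three functionals, up to a small error. System (5) makes their coefficients cancel.

### 6.2 Perturbations of an isolation model

For a bounded function $g$ of the data from a randomly labeled sample, let
$$F_{\rho,g}(X)=\mathbb E[g(Y)\mid X].$$
This is a polynomial in $X$: it is the integral of $g$ against the $N$-fold product of the measure $\rho(\alpha)X_\alpha(\mathrm da)$.

Let $\partial_\alpha(a)$ denote differentiation with respect to $X_\alpha$ in the direction of the point mass $\delta_a$. For a signed kernel $K=K(X)$ on $r$ haplotypes, put
$$\langle K,\partial_{\beta_1}\cdots\partial_{\beta_r}\rangle F=\int K(\mathrm da_1,\dots,\mathrm da_r)\,\partial_{\beta_1}(a_1)\cdots\partial_{\beta_r}(a_r)F.$$
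Call $K$ *centered* if integrating out any one coordinate gives zero whenever $X_1$ and $X_2$ have total mass one. An example is
$$V_\alpha(\mathrm da,\mathrm db)=X_\alpha(\mathrm da)\delta_a(\mathrm db)-X_\alpha(\mathrm da)X_\alpha(\mathrm db).$$
Let $U$ be the mutation generator of one lineage. Drift, mutation and migration are generated by
$$\mathcal G_\alpha=\tfrac12\langle V_\alpha,\partial_\alpha^2\rangle,\qquad\mathcal U=\sum_\alpha\langle X_\alpha U,\partial_\alpha\rangle,\qquad\mathcal M_\alpha=\langle X_\alpha-X_{\alpha'},\partial_{\alpha'}\rangle.$$
The generator under isolation is $\mathcal A=c_1\mathcal G_1+c_2\mathcal G_2+\mathcal U$. All these kernels are centered. Hence these operators and their commutators act on polynomials restricted to measures of mass one, regardless of how the polynomials are extended.

**Definition 14.** An operator is *tame* if it is a sum of operators of the following two kinds, with all coefficients bounded in terms of $B$:

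1. $\langle K,\partial_{\beta_1}\partial_{\beta_2}\rangle$, where $K$ is a linear combination of forest kernels with two leaves;
2. $\langle K,\partial_{\beta_1}\partial_{\beta_2}\partial_{\beta_3}\rangle$, where $K$ is a centered linear combination of mutation-free forest kernels with three leaves.

Write $\nu_t$ for expectation over $X$ in the isolation model with divergence time $t$, and $\|g\|_{(t)}$ for the $L^2$ norm of $g(Y)$ in that model. The next proposition is the main estimate. A third derivative is a sum over about $N^3$ triples of samples, but cancellation reduces its size to $N^2$.

**Proposition 15.** *For a regular isolation model with $Nt\le4$ and a tame operator $\mathcal T$,*
$$|\nu_t(\mathcal TF_{\rho,g})|\lesssim N^2\|g\|_{(t)}.$$

**Lemma 16.** *For a regular model, the operators $\mathcal G_\alpha$, $[\mathcal A,\mathcal G_\alpha]$ and $[\mathcal A,[\mathcal A,\mathcal M_\alpha]]$ are tame. At points where $X_1=X_2$, writing $V=V_1=V_2$,*
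$$[\mathcal A,\mathcal M_\alpha]=c_\alpha\langle V,\partial_1\partial_2\rangle-c_{\alpha'}\langle V,\partial_{\alpha'}^2\rangle.$$

Both results are proved in the Appendix. The three functionals mentioned above are
$$\Gamma_{\alpha\beta}=\nu_0\big(\langle V,\partial_\alpha\partial_\beta\rangle e^{t\mathcal A}F\big),\qquad\alpha\beta\in\{11,12,22\}.$$

**Lemma 17.** *For a regular isolation model with $Nt\le4$, let $F=F_{\rho,g}$ and $E=N^2\|g\|_{(t)}$. Then*
$$\begin{aligned}
\nu_t(\mathcal AF)&=\tfrac12\textstyle\sum_\alpha(c_\alpha-c_0)\Gamma_{\alpha\alpha}-c_0\Gamma_{12},\\
\nu_t(\mathcal G_\alpha F)&=\tfrac12\Gamma_{\alpha\alpha}+O(tE),\\
\tfrac{\partial}{\partial c_\alpha}\nu_t(F)&=\tfrac t2\Gamma_{\alpha\alpha}+O(t^2E),\\
\nu_t(\mathcal M_\alpha F)&=t(c_\alpha\Gamma_{12}-c_{\alpha'}\Gamma_{\alpha'\alpha'})+O(t^2E).
\end{aligned}$$

*Proof.* Stationarity of the ancestral population says that $\nu_0$ annihilates the range of $\frac{c_0}2\langle V,(\partial_1+\partial_2)^2\rangle+\mathcal U$. Use this to eliminate $\mathcal U$ from $\nu_t(\mathcal AF)=\nu_0(\mathcal Ae^{t\mathcal A}F)$. This gives the first identity.

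Let $S_u$ be the semigroup of the following Moran model on the $N$ samples. Labels are fixed. Each sample mutates at rate $\theta/2$, and copies each other sample with the same label $\alpha$ at rate $c_\alpha/2$. Then $e^{u\mathcal A}F_{\rho,g}=F_{\rho,S_ug}$, and Jensen's inequality gives $\|S_{t-u}g\|_{(u)}\le\|g\|_{(t)}$.

For an operator $\mathcal T$ and $0\le u\le t$, put $H_{\mathcal T}(u)=\nu_u(\mathcal Te^{(t-u)\mathcal A}F)$. Then $H_{\mathcal T}'=H_{[\mathcal A,\mathcal T]}$. By Proposition 15 and Lemma 16,
$$H_{\mathcal G_\alpha}'=O(E),\qquad H_{\mathcal M_\alpha}''=O(E).$$
Since $H_{\mathcal G_\alpha}(0)=\Gamma_{\alpha\alpha}/2$, the second identity follows. The third follows from Duhamel's formula, $\frac\partial{\partial c_\alpha}\nu_t(F)=\int_0^tH_{\mathcal G_\alpha}(u)\,\mathrm du$. For the fourth, $H_{\mathcal M_\alpha}(0)=0$ because $X_1=X_2$ at the split, and Lemma 16 supplies $H_{\mathcal M_\alpha}'(0)$. □

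### 6.3 Interpolating between the models

*Proof of Theorem 11.* Take $\varepsilon\le1/4$ small enough that, by (6), $\tilde c_\alpha(s)\in[1/(2B),2B]$ and $0\le t(s)\le s$ for all $s\le\tau$. Put $N=4n$.

We first represent the IwM model as a forward Markov process on $N$ samples. Give the samples independent uniform labels at the present, and let each label follow the migration chain backward to the split. Read forward, at time $s$ after the split, each label has law $\rho_s$ and jumps from $\alpha$ to $\alpha'$ at rate $m_\alpha\rho_s(\alpha')/\rho_s(\alpha)$. Here
$$\rho_s'(\alpha)=m_{\alpha'}\rho_s(\alpha)-m_\alpha\rho_s(\alpha'),\qquad\rho_s(\alpha)\ge\tfrac12-m\tau\ge\tfrac14.$$
Let haplotypes mutate and be copied as in the Moran model above, with rates $c_1,c_2$ and the current labels. Start with a sample from the ancestral population. Ancestral lines, traced backward, then follow the IwM coalescent. The data $Y$ form a Markov process in $s$.

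For bounded $g$, let $g_s$ be the conditional expectation of $g(Y)$ at time $\tau$ given the data at time $s$. Put $F_s=F_{\rho_s,g_s}$. The backward equation gives
$$\frac{\partial}{\partial s}F_s=-\Big(\mathcal A+\sum_\alpha m_\alpha\mathcal M_\alpha\Big)F_s.\tag{7}$$
Indeed, copying and mutation contribute $\mathcal A$. Label jumps change the one-sample measure $\rho_s(\alpha)X_\alpha$ at rate $m_{\alpha'}\rho_s(\alpha)X_{\alpha'}-m_\alpha\rho_s(\alpha')X_\alpha$. Subtracting $\rho_s'(\alpha)X_\alpha$ leaves $\rho_s(\alpha)m_{\alpha'}(X_{\alpha'}-X_\alpha)$, which is the migration term.

Now let $\tilde\nu_s$ be the isolation model with island rates $\tilde c_\alpha(s)$ and divergence time $t(s)$, and let $\tilde{\mathcal A}$ be its generator. Draw a sample from it with label law $\rho_s$, and run the forward process from time $s$ to time $\tau$. Let $Q_s$ be the law of the result. Thus $Q_0$ and $Q_\tau$ are the laws of uniformly labeled samples from the IwM model and the matched model, respectively.

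We have $Q_s(g)=\tilde\nu_s(F_s)$. By (7) and the chain rule,
$$\frac{\mathrm d}{\mathrm ds}Q_s(g)=(t'-1)\tilde\nu_s(\tilde{\mathcal A}F_s)+\sum_\alpha\Big[\tilde c_\alpha'\frac{\partial\tilde\nu_s}{\partial\tilde c_\alpha}(F_s)+(\tilde c_\alpha-c_\alpha)\tilde\nu_s(\mathcal G_\alpha F_s)-m_\alpha\tilde\nu_s(\mathcal M_\alpha F_s)\Big].$$
Insert Lemma 17, with $2B$ in place of $B$. The coefficients of $\Gamma_{12}$ and $\Gamma_{\alpha\alpha}$ are, respectively,
$$-c_0(t'-1)-m_1d_1-m_2d_2\qquad\text{and}\qquad\tfrac12\big[d_\alpha'-c_0(t'-1)-c_\alpha\big]+m_{\alpha'}d_\alpha.$$
They vanish by (5). By Jensen's inequality, the norm of $g_s$ appearing in Lemma 17 is at most $Q_s(g^2)^{1/2}$. Bounding the error terms with (6), we obtain
$$\Big|\frac{\mathrm d}{\mathrm ds}Q_s(g)\Big|\lesssim mN^2s^2\,Q_s(g^2)^{1/2}.\tag{8}$$

Fix $\eta>0$ and a finite set of data values. In (8), take $g(y)=Q_s'(y)/(Q_s(y)+\eta)$ on that set and zero elsewhere. It follows that the derivative of $\sqrt{Q_s+\eta}$ has $\ell^2$ norm $\lesssim mN^2s^2$ on the set. Integrate over $s$, let $\eta\downarrow0$, and exhaust the data space. This gives
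$$d_H(Q_0,Q_\tau)\lesssim mN^2\tau^3.$$

Finally, the labels have the same law under $Q_0$ and $Q_\tau$. Hence $d_H^2(Q_0,Q_\tau)$ is the average of the squared distances conditional on the labels. With probability at least $3/4$, each label occurs at least $n$ times. Discarding samples cannot increase the Hellinger distance, so $d_H^2(P_n,\tilde P_n)\le\frac43d_H^2(Q_0,Q_\tau)$. □

## 7 Discussion

After a recent split, moderate gene flow is almost equivalent to a more recent split with adjusted population sizes. System (5) makes this equivalence explicit, and Corollary 12 shows that no other isolation model in the class improves on it by more than a constant factor. The direction of the effect agrees with the trade-off observed by Hey, Chung, and Sethuraman (2015).

The size of the lower bound depends on seeing trees only through mutations. With one lineage per island, coalescence before time $t(\tau)$ has probability of order $m\tau^2$ under the IwM model, when $\tau$ and $m\tau$ are small. It is impossible under the matched model. So $O(1/(m\tau^2))$ exact trees separate two models that require order $1/(m^2\tau^6)$ sequenced loci. On the other hand, likelihood methods cannot improve on the simple statistics of Section 5 by more than a constant factor for this testing problem.

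Theorem 11 also applies to a finite-sites mutation model with a stationary root and total mutation rate at most $\theta/2$. Such data can be simulated from $Y$ by treating each mutation as one step of the uniformized chain.

Several questions remain. Our constants are not explicit, and they depend on $B$, so we do not describe the passage to exact trees as $\theta\to\infty$. We do not treat recombination within loci, or samples much larger than $1/\tau$. The tests also assume an ancestral population of constant size. Allowing it to vary leaves the lower bound valid, but may make the problem harder still.

## 8 Appendix

We begin with the comparison lemma of Section 4.

*Proof of Lemma 5.* Fix the labels of all samples. Under $\mathbb P$, the samples in $I$ have their prescribed labels with probability at least $4^{-3}$, so this costs only a constant.

Under $\mathbb P^I$, the data arise from an isolation coalescent on $N-r$ ordinary samples and $b$ special samples, with the trees of the forest attached below the special samples. Continue the last lineage indefinitely. Call a lineage special if it is ancestral to a special sample, and call a merger or mutation special if it involves such a lineage.

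Put $t_*=16/N$, so that $\tau\le t_*/4$. Let $J$ count the special events in $[0,t_*]$. Their total rate is $O(N)$, so $J$ is dominated by a Poisson variable of bounded mean.

We transform this history into a history of the $N$ actual samples:

- Move each special event at time $s<t_*$ to time $(t_*+s)/2$.
- Insert the $r-b+e$ events of the forest at arbitrary times in $(t_*/4,t_*/2)$, in one fixed order compatible with the forest.
- Leave all other events unchanged.

Along any ancestral path, the ordinary events precede the special ones. The special events keep their order and become older. All moved or inserted mergers take place in the ancestral population, where any pair may merge. The result is therefore a valid history. It has the same data and the same lineages at time $t_*$, and it satisfies $\mathcal C_I$. The map from the old history and the inserted times to the new history is injective, with Jacobian $2^{-J}$.

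The density of a history is the product of its event rates, multiplied by the exponential of minus the integrated total rate. Each moved or inserted event changes the product by a factor bounded below. At any time, the new history contains the ordinary lineages of the old history and at most $r+J$ further lineages. Its total rate thus exceeds the old one by at most $CN(3+J)$, during an interval of length $16/N$.

Hence the new density, multiplied by the Jacobian, is at least $C^{-1}\Lambda^{-J}$ times the old density, for a constant $\Lambda\ge1$. The inserted times range over a set of volume $\asymp N^{-(r-b+e)}$. Integrating gives
$$\mathbb E^I[\Lambda^{-J}f(Y)]\lesssim N^{r-b+e}\,\mathbb E[f(Y)\mathbf 1_{\mathcal C_I}].$$
Set $\omega_I=\mathbb E^I[\Lambda^{-J}\mid Y]$. Jensen's inequality gives $\omega_I^{-4}\le\mathbb E^I[\Lambda^{4J}\mid Y]$, which proves (2).

For the last claim, let $\mathbb P^*$ be obtained from $\mathbb P^I$ by multiplying the rates of special events in $[0,t_*]$ by $\Lambda^4$. Their integrated rate is bounded, so $\mathrm d\mathbb P^*/\mathrm d\mathbb P^I\gtrsim\Lambda^{4J}$. Thus $\mathbb E^I[\phi_i\omega_I^{-4}]\lesssim\mathbb E^*\phi_i$. When $e=0$, sample $i$ has the haplotype of one of the special samples. Apply Lemma 2 under $\mathbb P^*$ to that special sample, thinning the ordinary samples as in Corollary 3. This gives $\mathbb E^*\phi_i\lesssim1/N$. □

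Next we bound the terms of the series (4).

*Proof of Lemma 8.* Associate with a function $f(p,q)$ the linear functional on polynomials defined by
$$f[(1-x)^p(1-y)^q]=-f(p,q).$$
Then $\lambda_{ij}(f)=f[b_{i,n}(x)b_{j,n}(y)]$. Checking on monomials shows that
$$(\mathbf Df)[\varphi]=f[(c_1G_x+c_2G_y)\varphi],\qquad(\mathbf Mf)[\varphi]=f[(y-x)(m_2\partial_x-m_1\partial_y)\varphi],$$
where $G_x$ and $G_y$ denote $G$ acting on $x$ and on $y$. Define
$$\varphi^p_{ij}=\binom{2n}{p}\binom{2n}{n}^{-1}b_{i,p}(x)\,b_{j,2n-p}(y),$$
and call $k=i+j$ its level. A direct calculation gives
$$(y-x)\partial_x\varphi^p_{ij}=(j+1)\big(\varphi^{p-1}_{i-1,j+1}-\varphi^{p-1}_{i,j+1}\big)-i\varphi^p_{ij}+(i+1)\varphi^p_{i+1,j},$$
and similarly for $(x-y)\partial_y$. Together with (3), this shows that each factor $\mathbf D$ or $\mathbf M$ raises the level by at most one. At level $k$, the coefficients it produces have absolute sum at most $Cn(k+1)$ or $Cm(k+1)$, respectively.

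We claim also that $|h[\varphi^p_{ij}]|\le Cn(k+1)$. The first term of $h$ in (4) acts on a polynomial $\varphi$ as
$$\tfrac\theta2\big[(\partial_x+\partial_y)\varphi(0,0)-(\partial_x+\partial_y)\varphi(1,1)\big],$$
which is $O(n)$ here. For the second term, (3) produces only levels strictly between $0$ and $2n$. At such a level, $\psi_0[b_{i,p}b_{j,2n-p}]$ is the expected count of a pattern and its complement in a panmictic sample. It therefore lies in $[0,2\vartheta]$. The binomial ratio in $\varphi^p_{ij}$ is at most one, and the claim follows.

The functionals $\lambda_\pm$ start from levels at most four. Multiplying the bounds proves the lemma. □

We now prove the two results of Section 6.2.

*Proof of Proposition 15.* Normalize $\|g\|_{(t)}=1$. For a forest kernel, differentiating the product measure gives
$$\nu_t\big(\langle K,\partial_{\beta_1}\cdots\partial_{\beta_r}\rangle F_{\rho,g}\big)=\rho(\beta_1)\cdots\rho(\beta_r)\sum_I\mathbb E^Ig.\tag{9}$$

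*A weighted estimate.* Let $Z_I\ge0$ be random weights, and let $\zeta_I>0$ be functions of $Y$. Apply Hölder's inequality with exponents $3$ and $3/2$, then (2), then Hölder's inequality with exponents $4/3$ and $4$. We get
$$\sum_I\mathbb E^I[Z_I|g|]\lesssim\Big(\sum_I\mathbb E^I[Z_I^3\omega_I^{-2}\zeta_I^{-2}]\Big)^{1/3}\Big(N^{r-b+e}\Big\|\sum_I\zeta_I\mathbf 1_{\mathcal C_I}\Big\|_4\Big)^{2/3}.\tag{10}$$
A genealogy has fewer than $2N$ clades, and a sample belongs to at most one clade of each size. If $\zeta_I=1$, the second bracket is therefore $O(N^{r+e})$. If $\zeta_I=\phi_i$, with $i$ in a fixed position of $I$, it is $O(N^{r+e-1})$ by Corollary 3.

*Two leaves.* If $e=0$, take $Z_I=\zeta_I=1$. If $e=1$, take $Z_I=1$ and $\zeta_I=\phi_i$, where leaf $i$ carries the new mutation. At most one other sample shares its haplotype, so $\phi_i\ge1$ under $\mathbb P^I$. In either case both brackets in (10) are $O(N^2)$, as required.

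*Three leaves.* Now let $K$ be centered. Condition on $X$ and the labels, so that the haplotypes are independent. Let $E_i$ integrate $x_i$ against $X_{\ell_i}$, and put
$$g_I=\prod_{i\in I}(1-E_i)\prod_{j\notin I}E_j\,g.$$
Since $K$ is centered, the left side of (9) equals
$$\mathbb E\sum_{I:\,\ell_I=\beta}\int g_I\,\mathrm dK.$$
Let $\mathcal H=\{a:\underline X(a)\ge1/N\}$ be the finite set of common haplotypes. We split the integral into $\mathcal H^3$ and its complement.

*Common haplotypes.* The $g_I$ belonging to different index sets are orthogonal (Hoeffding, 1948). Their conditional squared norms thus sum to at most $6\,\mathbb E[g^2\mid X,\ell]$. By Cauchy–Schwarz, the contribution of $\mathcal H^3$ is $\lesssim(N^3\mathbb E\chi^2)^{1/2}$, where
$$\chi^2=\sum_{a\in\mathcal H^3}\frac{K(\{a\})^2}{\prod_{k=1}^3X_{\beta_k}(\{a_k\})}.$$
Put $T_d=\sum_{a\in\mathcal H}(X_1+X_2)(\{a\})^2/\underline X(a)^d$. A tree with $d$ leaves contributes a factor of at most $T_d$, so $\chi^2\lesssim T_3+T_2T_1+T_1^3$. Grouping haplotypes dyadically according to $\underline X(a)$ gives
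$$T_d\le\sum_{u}u^{-d}R(2u)^2,\qquad u\in\{1/N,\,2/N,\,4/N,\dots\},\quad u\le1.$$
By Corollary 3, $\|T_1\|_3\lesssim1$, $\|T_2\|_2\lesssim\log N$ and $\|T_3\|_1\lesssim N$. Hence $\mathbb E\chi^2\lesssim N$, and this contribution is $O(N^2)$.

*Rare haplotypes.* On the complement of $\mathcal H^3$, bound $|K|$ by a constant times a sum of forest kernels. Take a union bound over the coordinate lying outside $\mathcal H$, expand the product defining $g_I$, and take absolute values.

Each resulting term has the following form. We draw from a forest kernel, require one specified tree to have its haplotype outside $\mathcal H$, and then redraw some leaves independently from their own islands. The final triple again follows a mutation-free forest kernel. Thus it suffices to bound $\sum_I\mathbb E^I[Z_I|g|]$, with $r=3$ and $e=0$, in two cases.

In the first case, all leaves of the specified tree were redrawn. Integrating out its haplotype, we may take $Z_I=R(1/N)$. Use $\zeta_I=1$. By Cauchy–Schwarz, Corollary 3 and (2), the first bracket in (10) is $O(1)$. The second is $O(N^3)$, so the bound is $O(N^2)$.

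In the second case, some leaf $i$ of the specified tree was kept, so $Z_I=\mathbf 1\{x_i\notin\mathcal H\}$. Use $\zeta_I=\phi_i$. We have $\mathbb E^IZ_I\le\mathbb ER(1/N)\lesssim1/N$. Condition on $X$ and on the haplotypes in $I$, with $x_i\notin\mathcal H$. For one of the two islands, $k_\alpha(i)$ is dominated by $2+\mathrm{Bin}(N,1/N)$. Hence $\phi_i^{-5}\le2^{5k_\alpha(i)}$ has bounded conditional mean. By Lemma 5,
$$\mathbb E^I[Z_I\omega_I^{-2}\phi_i^{-2}]\le\big(\mathbb E^I[Z_I\phi_i^{-5}]\big)^{1/2}\big(\mathbb E^I[\phi_i\omega_I^{-4}]\big)^{1/2}\lesssim1/N.$$
Both brackets in (10) are then $O(N^2)$, which completes the proof. □

*Proof of Lemma 16.* Let $\mathcal T=\langle K,\partial_\beta\partial_\gamma\rangle$, where $K$ is a centered combination of mutation-free forest kernels with bounded coefficients. We first show that $[\mathcal A,\mathcal T]$ is tame. The product rule gives
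$$\begin{aligned}
[\mathcal U,\mathcal T]={}&\big\langle\mathcal UK-K(U\otimes1+1\otimes U),\ \partial_\beta\partial_\gamma\big\rangle,\\
[\mathcal G_\alpha,\mathcal T]={}&\langle\mathcal G_\alpha K,\partial_\beta\partial_\gamma\rangle-\tfrac12\int K(\mathrm da,\mathrm db)\,\langle\partial_\beta(a)\partial_\gamma(b)V_\alpha,\partial_\alpha^2\rangle\\
&+\int V_\alpha(\mathrm da,\mathrm db)\,\langle\partial_\alpha(a)K,\partial_\beta\partial_\gamma\rangle\,\partial_\alpha(b)\\
&-\tfrac12\int K(\mathrm da,\mathrm db)\Big[\langle\partial_\beta(a)V_\alpha,\partial_\alpha^2\rangle\,\partial_\gamma(b)+\langle\partial_\gamma(b)V_\alpha,\partial_\alpha^2\rangle\,\partial_\beta(a)\Big].
\end{aligned}$$
Up to multiples of the original kernel, $\mathcal G_\alpha$ joins two trees, and each mutation operator adds one mutation. The second-order terms are therefore of the first kind in Definition 14.

In the third-order terms, differentiation replaces the haplotype at the top of one tree by $a$. Integrating over $(a,b)$ then gives a combination of mutation-free forest kernels with three leaves. We check that it is centered. Integrating out $b$ gives zero, because the outer kernel is centered. Integrating out either other coordinate leaves the derivative of a polynomial that vanishes on measures of mass one. That derivative is taken in a direction of mass zero, again because the outer kernel is centered, so it vanishes too. Hence $[\mathcal A,\mathcal T]$ is tame.

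The operator $\mathcal G_\alpha$ is tame and has the form of $\mathcal T$. For migration, $[\mathcal U,\mathcal M_\alpha]=0$, since mutation acts by the same linear map on both islands. The product rule then gives
$$[\mathcal A,\mathcal M_\alpha]=c_\alpha\langle V_\alpha,\partial_1\partial_2\rangle-c_{\alpha'}\Big\langle V_{\alpha'}+\tfrac12\int(X_\alpha-X_{\alpha'})(\mathrm da)\,\partial_{\alpha'}(a)V_{\alpha'},\ \partial_{\alpha'}^2\Big\rangle.$$
These kernels are mutation-free, and they are centered by the same argument. So $[\mathcal A,[\mathcal A,\mathcal M_\alpha]]$ is tame. Setting $X_1=X_2$ gives the stated formula. □
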